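\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\renewcommand{\thesubsection}{\thesection.\alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\T}{\mathcal T}
\newcommand{\Hs}{\mathcal H}

\title{On the Tree Structure of Quenched States\\ Stable under the Sherrington--Kirkpatrick Field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aizenman and Contucci showed that continuity in the temperature makes the quenched state of the Sherrington--Kirkpatrick model invariant under the deformations $e^{\lambda K}$, where $K$ is a Gaussian field whose covariance is the square of the overlap. From this they derived identities among mean overlaps. We determine what this restricted stability implies for the geometry of the replicas. In every state that has it, the overlap matrix of any number of replicas is almost surely a tree matrix: each overlap is the product of the edge weights along a path in a finite tree. The conclusion is exact, since there is a stable state whose support contains all tree matrices. It follows from a theorem which assumes neither continuity nor stability. When a probability measure on a finite set of unit vectors is deformed by $e^{\lambda K}$, the mean distance of its overlap matrices from the tree matrices tends to zero as $\lambda\to\infty$, uniformly in the measure and the dimension. We obtain no rate of convergence.
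\end{abstract}

\section{Introduction}

Our subject is the constraint which stability under a single random deformation places on the overlaps of a spin glass. The deformation comes from the Sherrington--Kirkpatrick (SK) model \cite{SK},
\begin{equation}\label{eq:SK}
H_N(s)=-\frac1{\sqrt N}\sum_{i<j}J_{ij}s_is_j ,\qquad s\in\{-1,1\}^N ,
\end{equation}
in which the $J_{ij}$ are independent standard Gaussians. Replicas are independent samples from the Gibbs measure, and $q_{ij}$ denotes the normalized inner product of replicas $i$ and $j$.

Multiplying the Gibbs weights by $e^{\lambda K}$, with $K$ an independent Gaussian field of covariance $q^2$, changes the temperature by $O(1/N)$. Aizenman and Contucci \cite[Propositions 3.1 and 5.2]{AC} concluded, under an assumption of uniform continuity in the temperature, that the limiting quenched state is invariant under this operation, and hence that certain overlap polynomials have mean zero. They asked whether stability leads to the hierarchical structure of the Parisi solution.

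Stability was later proved on average over the temperature \cite{CG}, and wherever the free energy is differentiable \cite{ACh}. Hierarchical structure has been derived from stronger hypotheses. Arguin and Aizenman \cite{AA} assume stability for infinitely many powers of the overlap, and that the overlap takes finitely many values. Panchenko \cite{P} proves ultrametricity, $q_{12}\ge\min(q_{13},q_{23})$, from the Ghirlanda--Guerra identities \cite{GG} for all functions of the overlap. Aronow and Lopatto \cite{AL} have recently identified the entire limiting overlap law of the SK and mixed even $p$-spin models, using the Parisi formula for those models. Less is known for a general state which is stable under one field. Arguin and Chatterjee \cite{ACh} showed that its sampling measure is either a point mass or infinite dimensional, and gave a non-ultrametric example for the field of covariance $q$.

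We keep to the hypothesis of \cite{AC}, with the single covariance $q^2$, and prove the following.

\begin{itemize}
\item[1)] In every stable state the overlaps are products along the paths of a tree. In particular, almost surely,
\begin{equation}\label{eq:four}
|q_{12}q_{34}|\ \ge\ \min\big(|q_{13}q_{24}|,\,|q_{14}q_{23}|\big),\qquad q_{12}q_{23}q_{31}\ge0 .
\end{equation}
Nothing is assumed about the set of overlap values, or about the Hamiltonian which produced the state.
\item[2)] The same conclusion holds asymptotically for the Hamiltonian \eqref{eq:SK} at every inverse temperature $\beta>0$, in the presence of arbitrary further interactions or constraints independent of $J$. No continuity in the temperature is required.
\item[3)] Stability imposes no other restriction on the support of the overlap law. Every tree pattern, ultrametric or not, lies in the support of one stable state.
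\end{itemize}

The proof studies the mean of the coupling matrix conditioned on a set of replicas. Its central step is that adding a replica $\sigma$ raises this mean, suitably normalized, by at most the rank one matrix $\sigma\otimes\sigma$ (Proposition~\ref{prop:rank}). The technical part of the passage to the limit is given in the appendix.

\section{Stable states and tree matrices}

\subsection{Notation}

A \emph{system} is a random probability measure on a finite set of unit vectors in a Euclidean space. An Ising system is one carried by $N^{-1/2}\{-1,1\}^N$. We write $\sigma_1,\sigma_2,\dots$ for the replicas and $q_{ij}=\sigma_i\cdot\sigma_j$ for their overlaps.

The field $K$ is centered Gaussian with covariance $(\sigma\cdot\sigma')^2$, and is independent of the system. Deforming a system by $F(K)$ means multiplying its weights by $e^{F(K(\sigma))}$ and normalizing. The average over all randomness, replicas included, is denoted by $E(-)$, and by $E_{F(K)}(-)$ for the deformed system.

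\begin{df}
A \emph{quenched state} $E$ is the limit in law of the overlap arrays of a sequence of systems, with averages $E^{(N)}$. It is \emph{stable} if $E^{(N)}_{\lambda K}(Q)\to E(Q)$ for every real $\lambda$ and every monomial $Q$ in the overlaps.
\end{df}

This is the restricted stability obtained in \cite[Proposition 3.1]{AC}.

\begin{df}
An $n\times n$ matrix $(q_{ij})$ is a \emph{tree matrix} if there are a finite tree, edge weights $a_e\in[-1,1]$ and vertices $v_1,\dots,v_n$, not necessarily distinct, such that
\[
q_{ij}=\prod_{e\ \text{on the path from }v_i\text{ to }v_j}a_e .
\]
The set of these matrices is $\T_n$. The distance from $(q_{ij})_{i,j\le n}$ to $\T_n$, in the maximum norm, is $d_n$.
\end{df}

Unmarked vertices of degree one or two can be removed. Thus trees with at most $2n$ vertices suffice, and $\T_n$ is compact.

Any four marked vertices split into two pairs, say $12$ and $34$, whose paths share no edge. Then $q_{13}q_{24}=q_{14}q_{23}=a^2q_{12}q_{34}$, where $a$ is the product of the weights between the two paths. Also, $q_{12}q_{23}q_{31}$ is a square. So tree matrices satisfy \eqref{eq:four}, whose first part is the four-point condition \cite{B} for $-\ln|q_{ij}|$.

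\subsection{Statement of the results}

\begin{thm}\label{thm:main}
For each $n$ there is a function $\epsilon_n(\lambda)$, tending to zero as $\lambda\to\infty$, such that every system, in every dimension, satisfies
\[
E_{\lambda K}(d_n)\le\epsilon_n(\lambda).
\]
\end{thm}

\begin{cor}\label{cor:main}
(a) In every stable state $(q_{ij})_{i,j\le n}\in\T_n$ almost surely, for all $n$. In particular \eqref{eq:four} holds, and
\[
E\Big((q_{12}q_{34}-q_{13}q_{24})^2(q_{13}q_{24}-q_{14}q_{23})^2(q_{14}q_{23}-q_{12}q_{34})^2\Big)=0 .
\]
(b) Let $\nu_N$ be any probability measure on $\{-1,1\}^N$, possibly random but independent of $J$, and let $\beta>0$. For the Gibbs measure proportional to $e^{-\beta H_N}\nu_N$ one has $E(d_n)\le\epsilon_n(\beta\sqrt{N/2})$.
\end{cor}

\begin{proof}
In a stable state $E(d_n)=\lim_N E^{(N)}_{\lambda K}(d_n)\le\epsilon_n(\lambda)$ for every $\lambda$, which gives (a). The covariance of $H_N$ is $(Nq^2-1)/2$. Adding to $-\beta H_N$ an independent Gaussian constant of variance $\beta^2/2$ turns it into $\beta\sqrt{N/2}\,K$, which gives (b).
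\end{proof}

\begin{thm}\label{thm:sharp}
There is a stable state, which is a limit of Ising systems, such that for every $n$ the law of $(q_{ij})_{i,j\le n}$ has support exactly $\T_n$.
\end{thm}

Theorem~\ref{thm:main} is proved in Sections~\ref{sec:drift}--\ref{sec:tree}, and Theorem~\ref{thm:sharp} in Section~\ref{sec:sharp}.

\section{The drift of the disorder given the replicas}\label{sec:drift}

It suffices to prove Theorem~\ref{thm:main} for non-random measures. Take any sequence $\nu_N$ of these, and any $\lambda_N\to\infty$. We have to show that $d_n\to0$ in probability along a subsequence. The index $N$ will usually be omitted.

For symmetric operators we write $U\cdot U'=\operatorname{tr}UU'$ and $\|U\|^2=U\cdot U$. For vectors $p,p'$ we write $U(p,p')=p\cdot Up'$ and $U[p]=U(p,p)$. Inequalities between operators are inequalities between quadratic forms.

Let $X(\sigma)=\sigma\otimes\sigma$, and let $W_t$ be a standard Brownian motion in the space of symmetric matrices. Then $W_{\lambda^2}\cdot X(\sigma)$ is a realization of $\lambda K(\sigma)$. Counting time backwards from $\lambda^2$, put
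\[
G_s(\sigma)\propto\nu(\sigma)\,e^{W_{\lambda^2-s}\cdot X(\sigma)},
\]
and let $\F_s$ be the $\sigma$-field generated by $(W_t)_{t\le\lambda^2-s}$. The replicas are sampled from $G=G_0$, whose average is $\langle-\rangle$.

For a finite set $S$ of indices let $\sigma_S=(\sigma_l)_{l\in S}$. With $X_l=X(\sigma_l)$, define
\begin{equation}\label{eq:U}
M_S^s=|S|\,E\big(\langle X\rangle\mid\F_s,\sigma_S\big),\qquad U_S^s=\sum_{l\in S}X_l-M_S^s .
\end{equation}
The operator $M^s_S$ is positive and has trace $|S|$, so $\|U^s_S\|\le2|S|$.

Since $U_S^s$ is a reverse martingale in $s$, the quantity $E\|U^s_S\|^2$ is nonincreasing in $s$. Pass to a subsequence along which it converges, for every $S$ and every integer $s$, to a limit $a_S(s)$. Choose integers $T=T_N\le\lambda_N^2$, tending to infinity so slowly that $E\|U_S^T\|^2\to a_S(\infty)$ for every $S$. Write $U_S=U_S^T$ and $M_S=M_S^T$. By orthogonality of martingale increments, $E\|U_S^s-U_S\|^2$ is nonincreasing in $s\in[0,T]$, and
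\begin{equation}\label{eq:flat}
\lim_{s\to\infty}\limsup_{N\to\infty}E\|U_S^s-U_S\|^2=0 .
\end{equation}

The next lemma identifies $U_S$ as the velocity of the disorder during the last $T$ units of time. Let $B=W_{\lambda^2}-W_{\lambda^2-T}$, and let $p_S$ be the conditional probability, given $\F_T$, of the observed value of $\sigma_S$. By $o(T)$ we mean a term whose norm, divided by $T$, tends to zero in probability.

\begin{lem}\label{lem:drift}
There is a function $\beta_S$ of $(W,\sigma_S)$, which has the law of $W_T$ and is independent of $(\F_T,\sigma_S)$, such that
\[
B=\beta_S+TU_S+o(T).
\]
Moreover,
\[
L_S:=\ln\frac{\prod_{l\in S}G(\sigma_l)}{p_S}=\frac T2\|U_S\|^2+o(T).
\]
\end{lem}

\begin{proof}
Condition on $\F_T$ and on $\sigma_S=\tau$. Put $B_t=W_{\lambda^2-T+t}-W_{\lambda^2-T}$, and let $h(t,w)$ be the probability of $\{\sigma_S=\tau\}$ given $\F_T$ and $B_t=w$. The conditional law of $(B_t)_{t\le T}$ has density $h(T,B_T)/h(0,0)=e^{L_S}$ with respect to Wiener measure. The gradient of $\ln h(T,\cdot)$ is $\sum_{l\in S}X_l-|S|\langle X\rangle$, and therefore $\nabla\ln h(t,B_t)=U_S^{T-t}$.

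By Girsanov's theorem $\beta_t=B_t-\int_0^tU_S^{T-t'}dt'$ is a standard Brownian motion under the conditional law, and
\[
L_S=\int_0^TU_S^{T-t}\cdot d\beta_t+\frac12\int_0^T\|U_S^s\|^2ds .
\]
The stochastic integral has variance $O(T)$. By \eqref{eq:flat}, $T^{-1}\int_0^TE\|U^s_S-U_S\|\,ds\to0$. Both claims follow, with $\beta_S$ the endpoint of $(\beta_t)$.
\end{proof}

The following proposition lists all that we shall use about the limit. We abbreviate $S\cup\{y\}$ to $Sy$, $U_{\{l\}}$ to $U_l$, and so on.

\begin{prop}\label{prop:limit}
Along a subsequence, the overlap arrays converge in law to the Gram matrix of random unit vectors $\sigma_l$, with closed linear span $\Hs$. On $\Hs$ there are symmetric Hilbert--Schmidt operators $U_S$, with $U_\emptyset=0$, and closed subspaces $V_S$, with orthogonal projections $\Pi_S$. The space $V_S$ increases with $S$, and contains the range of $U_S$ and the $\sigma_l$ with $l\in S$. Almost surely, for all finite sets $S\subset A$ and $A'$:
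\begin{itemize}
\item[(A1)] $M_S:=\sum_{l\in S}X_l-U_S\ge0$, and $\|U_S\|\le2|S|$.
\item[(A2)] $\Pi_SU_A\Pi_S=U_S$.
\item[(A3)] $U_S[\sigma_l]\le U_A[\sigma_l]$ for $l\notin A$.
\item[(A4)] $\|U_{A\cup A'}\|^2+\|U_{A\cap A'}\|^2\le\|U_A\|^2+\|U_{A'}\|^2$.
\item[(A5)] If $v$ is Hilbert--Schmidt and $v\cdot U_l=0$ for all $l$, then $v\cdot X_l$ does not depend on $l$.
\item[(A6)] If $S\ne\emptyset$, there are contractions $O_m$ of $\Hs$, with $O_m\to\Pi_S$ weakly and $O_m^*O_m\to1$ strongly, and injections $\pi_m:\{1,\dots,m\}\to\mathbb N$, with $\pi_m(l)=l$ for $l\in S$ and $\pi_m(l)>m$ otherwise, such that
\[
|O_m\sigma_l-\sigma_{\pi_m(l)}|\to0,\qquad\|O_mU_{I}O_m^*-U_{\pi_m(I)}\|\to0
\]
for every $l$ and every finite set $I$.
\end{itemize}
\end{prop}

One may think of $V_S$ as the space of directions determined by the replicas in $S$. Property (A6) says that any further replicas have approximate copies, whose components outside $V_S$ point in new directions.

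\begin{proof}
The appendix constructs the limit of $(\sigma_l,U_S)$ in the norm topologies, and proves (A5) and (A6). Define $V_S$ as the closure of the range of
\[
\Lambda_S=\sum_{l\in S}X_l+\sum_{I\subset S}M_I .
\]
The stated inclusions and (A1) are then clear. For (A2)--(A4) we work before the limit.

For $S\subset A$ the operator $\Lambda_S$ is independent of $\beta_A$, so $E\|\Lambda_S\beta_A\Lambda_S\|^2\le T\,E\|\Lambda_S\|^4=O(T)$. Lemma~\ref{lem:drift} gives $\Lambda_SB\Lambda_S=T\Lambda_SU_A\Lambda_S+o(T)$. Comparing with the case $A=S$, we get $\Lambda_S(U_A-U_S)\Lambda_S=0$ in the limit. This is (A2).

For (A3), let $\Phi(w)=\ln\sum_\sigma G_T(\sigma)e^{w\cdot X(\sigma)}$, which is $1$-Lipschitz. Let $\psi(u)$ be the mean of $\Phi(\beta+Tu)$ over an independent $\beta$ with the law of $W_T$. Put $B'=\beta_A+TU_S$. By Lemma~\ref{lem:drift} and the Gaussian Poincar\'e inequality, both $\Phi(B)$ and $\Phi(B')$ equal $\psi(U_S)+o(T)$. For $l\notin A$, the replica $\sigma_l$ has law $G$ given $(W,\sigma_A)$, and hence
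\[
E\exp\big\{(B'-B)\cdot X_l-\Phi(B')+\Phi(B)\big\}=1 .
\]
The exponent is $-T(U_A-U_S)[\sigma_l]+o(T)$, so Markov's inequality gives (A3).

Finally, $L_{A\cup A'}+L_{A\cap A'}-L_A-L_{A'}$ is the logarithm of $p_Ap_{A'}/(p_{A\cup A'}p_{A\cap A'})$, which has mean one. Markov's inequality and Lemma~\ref{lem:drift} give (A4).
\end{proof}

\section{A rank one inequality and its consequences}

In this section and the next we fix a realization satisfying (A1)--(A6), and the argument is deterministic. By (A2), for $p,p'\in V_S$ the number $U_S(p,p')$ is the same for all such $S$. We denote it by $U(p,p')$.

Let $\C$ be the set of weak limit points of the sequence $(\sigma_l)$. It is weakly closed. By (A6) it contains $\Pi_S\sigma_l$ for $l\notin S\neq\emptyset$, and consequently $\Pi_S\C\subset\C$. The quadratic form of a compact operator is weakly continuous on bounded sets, so (A3) gives
\begin{equation}\label{eq:mono}
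0\le U_S[p]\le U_A[p]\qquad(p\in\C,\ S\subset A).
\end{equation}

We first show that the inequality in (A1) holds for each increment separately. If it failed for one replica, then adding many copies of that replica would violate (A1) itself.

\begin{prop}\label{prop:rank}
For $y\notin S$ one has $U_{Sy}-U_S\le X_y$.
\end{prop}

\begin{proof}
For $S=\emptyset$ this is (A1). Otherwise put $\delta=U_{Sy}-U_S$ and $\Delta=X_y-\delta$. Take $O_m,\pi_m$ from (A6), and let $y_m=\pi_m(y)$.

Fix a finite $A\supset S$. For large $m$ we have $y_m\notin A$, and we compare $\delta_m=U_{Sy_m}-U_S$ with $\delta'_m=U_{Ay_m}-U_A$. By (A2), $\|\delta_m\|^2=\|U_{Sy_m}\|^2-\|U_S\|^2$, and likewise for $\delta'_m$. So (A4) gives $\|\delta'_m\|\le\|\delta_m\|$. Again by (A2), $\delta'_m\cdot\delta_m=\|\delta_m\|^2-U_A\cdot\delta_m$. Therefore
\[
\|\delta'_m-\delta_m\|^2\le2\,U_A\cdot\delta_m=2\,U_A\cdot O_m\delta O_m^*+o(1)\ \longrightarrow\ 2\,U_A\cdot\Pi_S\delta\Pi_S=0 .
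\]
It follows that
\begin{equation}\label{eq:add}
\|M_{Ay_m}-M_A-O_m\Delta O_m^*\|\to0 .
\end{equation}

Suppose that $\Delta[\xi_0]<-\eta<0$, and put $d=(1-\Pi_S)\xi_0$. Call a pair $(A,\xi)$ admissible if $A\supset S$ and $\Delta[\Pi_S\xi+d]<-\eta$. The pair $(S,\xi_0)$ is admissible.

Given an admissible pair, let $\xi_m=\xi+O_md$. Then $\xi_m\to\xi$ and $O_m^*\xi_m\to\Pi_S\xi+d$ weakly. So $(Ay_m,\xi_m)$ is admissible for large $m$, and by \eqref{eq:add}
\[
M_{Ay_m}[\xi_m]\ \longrightarrow\ M_A[\xi]+\Delta[\Pi_S\xi+d]\ <\ M_A[\xi]-\eta .
\]
Finitely many such steps lead to a pair with $M_A[\xi]<0$, contrary to (A1).
\end{proof}

\begin{lem}\label{lem:ker}
Let $y,w\notin S$ and $\Pi_S\sigma_y\notin\R\,\Pi_S\sigma_w$. Put $\delta=U_{Sy}-U_S$. Then $\sigma_w$ belongs to $V_S+\ker\delta$, a subspace on which the form $\delta$ vanishes.
\end{lem}

\begin{proof}
The last clause follows from (A2). Since $X_y-\delta\ge0$, we have the implication
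\begin{equation}\label{eq:null}
\xi\cdot\sigma_y=0\ \text{ and }\ \delta[\xi]\ge0\quad\Longrightarrow\quad\delta\xi=0 .
\end{equation}
Choose $a\in V_S$ with $a\cdot\sigma_y=1$ and $a\cdot\sigma_w=0$. Apply \eqref{eq:null} to the increments obtained by adding $w$ to $S$ and to $Sy$. It gives $U_{Sw}a=U_Sa$ and $U_{Syw}a=U_{Sy}a$. Hence, by (A2),
\[
\delta(a,\sigma_w)=U_{Syw}(a,\sigma_w)-U_{Sw}(a,\sigma_w)=0 .
\]
The vector $\xi=\sigma_w-q_{yw}a$ is orthogonal to $\sigma_y$, and $\delta[\xi]=\delta[\sigma_w]\ge0$ by (A3). So $\delta\xi=0$.
\end{proof}

We shall also use an elementary consequence of a rank one bound. If $\delta\le\sigma\otimes\sigma$ and $t=(p'\cdot\sigma)/(p\cdot\sigma)>0$, then $\delta[tp-p']\le0$, that is,
\begin{equation}\label{eq:lor}
2\delta(p,p')\ge t\,\delta[p]+t^{-1}\delta[p'] .
\end{equation}
The cases of equality are controlled by (A5).

\begin{lem}\label{lem:strict}
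Let $p,p'\in\C\cap V_x$ for some index $x$.
\begin{itemize}
\item[(a)] If $U[p]\le0$, then $|p\cdot w|=|p|^2$ for all $w\in\C\cup\{\sigma_1,\sigma_2,\dots\}$.
\item[(b)] If $p\cdot\sigma_x=0$, then $p=0$.
\item[(c)] If $p\cdot\sigma_x\ge0$, $p'\cdot\sigma_x\ge0$ and $U[p+p']\le4\min(U[p],U[p'])$, then $p\cdot\sigma_x=p'\cdot\sigma_x$.
\end{itemize}
\end{lem}

\begin{proof}
(a) By \eqref{eq:mono}, $0\le U_l[p]\le U_{lx}[p]=U[p]\le0$ for every $l$. So (A5), with $v=p\otimes p$, shows that $(p\cdot\sigma_l)^2$ is constant. The same value is taken on $\C$, which contains $p$.

(b) By (A1), $U[p]\le0$. Apply (a) with $w=\sigma_x$.

(c) We claim that if $p\cdot\sigma_x\ne p'\cdot\sigma_x$ then $U[p]=U[p']=0$. If one of the two inner products is zero, this follows from (b) and the hypothesis. Otherwise \eqref{eq:lor}, applied to $U_x$, gives
\[
U[p+p']\ge(1+t)U[p]+(1+t^{-1})U[p']
\]
with $t\ne1$, and the claim follows since $2+t+t^{-1}>4$. But then (a) gives $p\cdot\sigma_x=|p|^2=|p\cdot p'|=|p'|^2=p'\cdot\sigma_x$, a contradiction.
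\end{proof}

In a hierarchical state, the part of a replica which is determined by other replicas is one of its ancestors, and so is determined by the replica itself. We can prove this before knowing that there is a hierarchy.

\begin{prop}\label{prop:anc}
For every finite set $A$ and every index $x$, $\Pi_A\sigma_x\in V_x$.
\end{prop}

\begin{proof}
Suppose not, so that $A\ne\emptyset$ and $x\notin A$. Put
\[
\Theta=\Pi_x\Pi_A\Pi_x,\qquad c_j=\Theta^j\sigma_x,\qquad r_j=\sigma_x\cdot c_j .
\]
We have $r_2=|\Pi_x\Pi_A\sigma_x|^2<|\Pi_A\sigma_x|^2=r_1$. So the spectral measure of $\Theta$ at $\sigma_x$ charges $(0,1)$, and the $r_j$ are positive and strictly decreasing. The $c_j$ converge in norm to a vector $c_\infty$, with $c_j\cdot c_\infty=|c_\infty|^2=r_\infty:=\lim r_j$. For $1\le j\le\infty$ we have $c_j\in\C\cap V_x$.

For $p\in\C\cap V_x$, (A2) and \eqref{eq:mono} give
\[
U[p]=U_{Ax}[p]\ge U_A[p]=U_{Ax}[\Pi_Ap]\ge U_x[\Pi_Ap]=U[\Theta p].
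\]
Thus $U[c_1]\ge U[c_2]\ge U[c_\infty]$. We shall show that
\begin{equation}\label{eq:goal}
\gamma:=U[c_1+c_2]\le4U[c_\infty].
\end{equation}
Lemma~\ref{lem:strict}(c) then gives $r_1=r_2$, which is a contradiction.

\emph{Step 1: a chain of replicas.} The record of a tuple of indices $(l_0,\dots,l_k)$ consists of the vectors $\sigma_{l_j}$, the numbers $q_{l_il_j}$, and the numbers
\[
\gamma_j=U_{l_j}[\sigma_{l_{j+1}}+\sigma_{l_{j+2}}],\qquad0\le j\le k-2 .
\]
Let $\mathcal Q_k$ be the closure of the set of records, with the weak topology on the vectors. By (A6), $\mathcal Q_k$ is preserved by the operation which applies $\Pi_S$ to all the vectors and leaves the numbers unchanged, for any $S\neq\emptyset$.

We claim that $\mathcal Q_k$ contains the element with vectors $c_0,\dots,c_k$, overlaps $r_{|i-j|}$, and all $\gamma_j$ equal to $\gamma$. This is clear for $k=0$. Given the claim for $k$, apply $\Pi_A$, take tuples whose records converge to the result, and put the index $x$ in front of each of them. The limiting vectors are $\sigma_x,\Pi_Ac_0,\dots,\Pi_Ac_k$. The new overlaps are $\sigma_x\cdot\Pi_Ac_j=r_{j+1}$, and for $k\ge1$ the new $\gamma_0$ is $U_x[\Pi_Ac_0+\Pi_Ac_1]=\gamma$. Applying $\Pi_x$ gives the claim for $k+1$.

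\emph{Step 2: comparison with the two ends.} Let $k\ge4$, and take a tuple whose record is close to this element. Its indices are distinct and its overlaps are positive. Put $S=\{l_0,l_k\}$, and $w_j=\sigma_{l_{j+1}}+\sigma_{l_{j+2}}$ for $1\le j\le k-3$.

For $0<j<i<k$ we have $r_jr_{k-i}>r_ir_{k-j}$. Taking inner products with the two ends, we see that $\Pi_S\sigma_{l_j}$ and $\Pi_S\sigma_{l_i}$ are linearly independent. Lemma~\ref{lem:ker} therefore gives $U_{Sl_j}[w_j]=U_S[w_j]$.

Next, add $l_0$ and then $l_k$ to the set $\{l_j\}$. By (A3), each of the two increments of $U$ is nonnegative at $\sigma_{l_{j+1}}$ and at $\sigma_{l_{j+2}}$. By Proposition~\ref{prop:rank} and \eqref{eq:lor}, each is nonnegative at $w_j$. Hence $\gamma_j\le U_{Sl_j}[w_j]=U_S[w_j]$.

Let $Z$ be the average of $w_j\otimes w_j$ over $1\le j\le k-3$. Since $\|U_S\|\le4$ and $U_S[c_\infty]\le U_{Sx}[c_\infty]=U[c_\infty]$,
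\[
\frac1{k-3}\sum_{j=1}^{k-3}\gamma_j\ \le\ U_S\cdot Z\ \le\ 4U[c_\infty]+4\,\|Z-4c_\infty\otimes c_\infty\| .
\]
As the record converges, the left side tends to $\gamma$ and $w_j\cdot c_\infty\to2r_\infty$. The square of the last norm tends to
\[
\frac1{(k-3)^2}\sum_{i,j=1}^{k-3}\big(2r_{|i-j|}+r_{|i-j+1|}+r_{|i-j-1|}\big)^2-16\,r_\infty^2 ,
\]
which vanishes as $k\to\infty$. This proves \eqref{eq:goal}.
\end{proof}

\section{Construction of the tree}\label{sec:tree}

We now turn the information on the $U_S$ into statements about the projections alone.

\begin{lem}\label{lem:TM}
Let $i,j,k$ be distinct. If $\Pi_i\sigma_j\notin\R\,\Pi_i\sigma_k$, then $\Pi_{ij}\sigma_k=\Pi_i\sigma_k$.
\end{lem}

\begin{proof}
By Proposition~\ref{prop:anc}, the vectors $p=\Pi_i\sigma_k$ and $p'=\Pi_{ij}\sigma_k$ lie in $\C\cap V_k$. By Lemma~\ref{lem:ker}, the forms $U_{ij}$ and $U_i$ agree on the span of $p$ and $\sigma_k$. This means that $U[p']=U(p,p')=U[p]$. Lemma~\ref{lem:strict}(c) gives $|p|^2=p\cdot\sigma_k=p'\cdot\sigma_k=|p'|^2$. Since $p=\Pi_ip'$, the two vectors are equal.
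\end{proof}

\begin{lem}\label{lem:comm}
(a) The relation $q_{ij}\ne0$ is an equivalence. If $q_{ij}=0$ then $\Pi_i\Pi_j=0$.

(b) The projections $\Pi_1,\Pi_2,\dots$ commute. If $i,j_1,\dots,j_r$ are in one class, then $\Pi_{j_1}\cdots\Pi_{j_r}\sigma_i$ is one of the vectors $\Pi_{j_1}\sigma_i,\dots,\Pi_{j_r}\sigma_i$, and in particular it is not zero.
\end{lem}

\begin{proof}
(a) Let $q_{ij}=0$. Lemma~\ref{lem:strict}(b) gives $\Pi_i\sigma_j=\Pi_j\sigma_i=0$. For $l\ne j$ the vector $\Pi_i\Pi_j\sigma_l\in\C\cap V_i$ is then orthogonal to $\sigma_i$, so it vanishes too. Thus $\Pi_i\Pi_j=0$.

For transitivity, suppose that $q_{ij}\ne0$ and $q_{ik}=0$, with distinct indices. Then $\Pi_i\sigma_j\ne0=\Pi_i\sigma_k$. Lemma~\ref{lem:TM} gives $\Pi_{ij}\sigma_k=0$, and so $q_{jk}=0$.

(b) It is enough to show, for $j\ne k$ in one class and every $i$, that
\begin{equation}\label{eq:comm}
\Pi_j\Pi_k\sigma_i=\Pi_k\Pi_j\sigma_i\in\{\Pi_j\sigma_i,\Pi_k\sigma_i\}.
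\end{equation}
If $i$ is in another class, all these vectors vanish. If $i\in\{j,k\}$, use Proposition~\ref{prop:anc}. So let $i,j,k$ be distinct and in one class.

If $\Pi_{jk}\sigma_i\ne\Pi_j\sigma_i$, then by Lemma~\ref{lem:TM} the nonzero vector $\Pi_j\sigma_k\in V_k$ is a multiple of $\Pi_j\sigma_i$. Thus
\[
\Pi_{jk}\sigma_i=\Pi_j\sigma_i\quad\text{or}\quad\Pi_j\sigma_i\in V_k ,
\]
and the same holds with $j$ and $k$ exchanged. If $\Pi_j\sigma_i\in V_k$ and $\Pi_k\sigma_i\in V_j$, then both vectors are the projection of $\sigma_i$ on $V_j\cap V_k$, and \eqref{eq:comm} holds. Otherwise, say $\Pi_k\sigma_i\notin V_j$. Then $\Pi_{jk}\sigma_i=\Pi_k\sigma_i\ne\Pi_j\sigma_i$, so $\Pi_j\sigma_i\in V_k$. Both products in \eqref{eq:comm} then equal $\Pi_j\sigma_i$.
\end{proof}

\begin{prop}\label{prop:par}
If $q_{xy}\ne0$, the vectors $c=\Pi_x\sigma_y$ and $c'=\Pi_y\sigma_x$ are parallel.
\end{prop}

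\begin{proof}
Suppose that they span a plane $F$. Then $x\ne y$, and $c,c'\in\C\cap V_x\cap V_y$. For $b\in F$ we have $b\cdot\sigma_y=b\cdot c$ and $b\cdot\sigma_x=b\cdot c'$.

Call an index $l$ outer if $F\not\subset V_l$. We first find a nonzero $b\in F$ with $\Pi_lb=0$ for all outer $l$. Indices outside the class of $x$ have $\Pi_lF=0$. Let $l$ be outer and in this class, with, say, $c\notin V_l$. Then $\Pi_{lx}\sigma_y\ne\Pi_l\sigma_y$, since equality would give $c=\Pi_x\Pi_l\sigma_y\in V_l$. By Lemma~\ref{lem:TM}, $\Pi_l\sigma_x\in\R\,\Pi_l\sigma_y$. Applying $\Pi_x\Pi_y$ gives $\Pi_lc'\in\R\,\Pi_lc$, so $\Pi_l$ has a nontrivial kernel in $F$. For two such indices, $\Pi_l\Pi_{l'}$ annihilates both kernels, while $\Pi_l\Pi_{l'}c\ne0$ by Lemma~\ref{lem:comm}. The kernels are therefore one and the same line, and we take $b$ on it. If this class has no outer index, we take any nonzero $b\in F$ orthogonal to $c$. In either case $b\cdot\sigma_l=0$ for at least one $l$.

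Choose a nonzero $b'\in F$ with $U(b,b')=0$. Then $U_l(b,b')=0$ for every $l$: for outer $l$ because $U_lb=0$, and for the others by (A2). Apply (A5) to $v=b\otimes b'+b'\otimes b$. It shows that $(b\cdot\sigma_l)(b'\cdot\sigma_l)$ is constant, hence zero. In particular,
\[
(b\cdot c)(b'\cdot c)=(b\cdot c')(b'\cdot c')=0 .
\]
No nonzero vector of $F$ is orthogonal to both $c$ and $c'$. So $b,b'$ form a basis of $F$, one of them orthogonal to $\sigma_x$ and the other to $\sigma_y$. By (A1), $U[b]\le0$ and $U[b']\le0$. Since $U(b,b')=0$, the form $U$ is nonpositive on $F$. Lemma~\ref{lem:strict}(a) now gives $|c|^2=|c\cdot c'|=|c'|^2$. So $c$ and $c'$ are parallel, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:limit} it suffices to show that every finite Gram matrix of the limiting vectors is a tree matrix. Trees for different classes can be joined by edges of weight zero. So consider a finite set $I$ of indices in one class.

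Let $\Pi=\prod_{i\in I}\Pi_i$. By Lemma~\ref{lem:comm} and Proposition~\ref{prop:par}, the vectors $\Pi\sigma_i$ are nonzero and parallel, say $\Pi\sigma_i=\theta_iz$. Put $\hat\sigma_i=\sigma_i/\theta_i$. The parallel vectors $\Pi_i\hat\sigma_j$ and $\Pi_j\hat\sigma_i$ have the same nonzero image under $\Pi$, so they are equal. Hence
\[
u_{ij}:=\hat\sigma_i\cdot\hat\sigma_j=|\Pi_j\hat\sigma_i|^2>0 ,
\]
and by Lemma~\ref{lem:comm}, for all $i,j,k\in I$,
\begin{equation}\label{eq:ultra}
u_{jk}=|\Pi_k\hat\sigma_j|^2\ge|\Pi_k\Pi_i\hat\sigma_j|^2=|\Pi_k\Pi_j\hat\sigma_i|^2\ge\min(u_{ij},u_{ik}).
\end{equation}
The rescaled replicas are thus ultrametric.

Form a tree whose vertices are the pairs $(h,C)$, where $h$ is a value of $u$ and $C$ is a class of the equivalence relation $u_{ij}\ge h$ on $\{i:u_{ii}\ge h\}$. Join $(h,C)$ to $(h',C')$, where $h'$ is the next smaller value and $C'\supset C$, by an edge of weight $\sqrt{h'/h}$. Place $i$ at the vertex of level $u_{ii}$ which contains it. The product along the path from $i$ to $j$ is
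\[
\frac{u_{ij}}{\sqrt{u_{ii}u_{jj}}}=\operatorname{sign}(\theta_i\theta_j)\,q_{ij}.
\]
Moving each $i$ to the end of a new edge of weight $\operatorname{sign}\theta_i$ corrects the signs.
\end{proof}

\section{Stable states with prescribed overlaps}\label{sec:sharp}

To prove Theorem~\ref{thm:sharp} we combine Ruelle cascades \cite{R} which share their upper levels, and tune them so that the deformation moves all of them at the same speed. Matching the speeds of independent cascades was suggested in \cite[Section 1.5]{AA}; see also \cite[Section 4]{ACh}.

We use two standard facts about Poisson processes of intensity proportional to $e^{-mx}dx$ (see \cite{R,RA,AA}). First, displacing the points by independent copies of a variable $\zeta$ has the same effect in law as a translation by $m^{-1}\ln Ee^{m\zeta}$. Second, a cascade of such processes, with exponents $0<m_1<\dots<m_r<1$ at its successive levels, has finite total weight $\sum e^{x_1+\dots+x_r}$.

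Take a finite rooted tree whose root $o$ is not a leaf. For $v\neq o$ let $v^-$ be the parent of $v$, and let $a_v\in(0,1)$ be the weight of the edge between them. Put $a_o=0$ and $b_v=a_v^2$. Given exponents $m_v$, define
\[
\kappa_o=m_o,\qquad\kappa_v=b_v\kappa_{v^-}+(1-b_v^2)\,m_v .
\]
We require that
\begin{equation}\label{eq:tune}
0<m_v<1,\qquad m_v>m_{v^-}/b_v\ \ (v\ne o),\qquad\kappa_v\text{ is the same at all leaves.}
\end{equation}
Such exponents exist. Choose them at the inner vertices so that the second condition holds, and multiply them by a small $\epsilon$. At the leaves solve $\kappa_v=\frac12\min_{\text{leaves }w}(1-b_w^2)$ for $m_v$. As $\epsilon\to0$ these solutions have limits in $(0,\frac12]$, so \eqref{eq:tune} holds for small $\epsilon$.

Now build a random forest whose individuals have the vertices of the tree as types. The individuals of type $o$ are the points $x_\alpha$ of a Poisson process of intensity $e^{-m_ox}dx$. An individual of type $v^-$ has as its children of type $v$ the points of an independent process of intensity $e^{-m_vx}dx$. For $\alpha$ of type $v$, with parent $\alpha^-$, put
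\[
Y_\alpha=b_vY_{\alpha^-}+x_\alpha ,
\]
the first term being absent for $v=o$. Give each individual of leaf type the weight $e^{Y_\alpha}$. The overlap of two individuals is the product of the $a_v$ along the path joining them, or zero if there is no such path.

For a fixed leaf type, the point of type $v$ enters $Y_\alpha$ with coefficient $B_v$, the product of the $b$'s below $v$ on the way to that leaf. The weights of this type form a cascade with exponents $m_v/B_v$. By \eqref{eq:tune} these increase strictly and are less than one. So the total weight is finite and can be normalized.

\begin{lem}\label{lem:stable}
The law of the overlap array sampled from these weights is invariant under deformation by $\lambda K$, for every $\lambda$.
\end{lem}

\begin{proof}
With independent standard Gaussians $g_\alpha$, the field
\[
K_\alpha=b_vK_{\alpha^-}+(1-b_v^2)^{1/2}g_\alpha
\]
has covariance $q^2$. Thus $Y+\lambda K$ is obtained from $Y$ by displacing each $x_\alpha$ by $\lambda(1-b_v^2)^{1/2}g_\alpha$. In law, this translates every process of type $v$ by $\lambda^2(1-b_v^2)m_v/2$. It therefore adds $\lambda^2\kappa_v/2$ to $Y_\alpha$. At the leaves this constant is the same, and it cancels on normalization.
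\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Assign $N$ Ising spins to each individual, independently over the $N$ sites. Individuals of type $o$ receive fair signs, and a child of type $v$ agrees with its parent with probability $(1+a_v)/2$. Divide each weight equally between the resulting configuration and its opposite.

As $N\to\infty$, the overlaps converge almost surely to those prescribed above. Given the weights, the mean of $\sum e^{Y_\alpha+\lambda K_\alpha}$ over any set of leaves is $e^{\lambda^2/2}\sum e^{Y_\alpha}$, for every $N$. So one may truncate to finitely many leaves, uniformly in $N$, and the deformed arrays converge as well. Since $K$ is even, Lemma~\ref{lem:stable} shows that the limiting state is stable.

The forest contains copies of the given tree. For any leaves $v_1,\dots,v_n$ and signs $s_1,\dots,s_n$, the state therefore gives positive probability to the matrix whose entries are $s_is_j$ times the product of the weights from $v_i$ to $v_j$. As the tree and its rational weights vary, these matrices are dense in $\T_n$. Indeed, in any tree matrix the signs of the edges can be transferred to the marked vertices, each mark can be moved to a new leaf by an edge of weight one, and the weights can then be perturbed into $(0,1)$.

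Mix these countably many states with positive coefficients. The mixture is a stable limit of Ising systems. Its support contains $\T_n$, and is contained in $\T_n$ by Corollary~\ref{cor:main}.
\end{proof}

\begin{rem}
The smallest interesting case has a root and two leaves, with
\[
b_1=\tfrac12,\quad b_2=\tfrac14,\quad m_o=\tfrac3{40},\quad m_1=\tfrac35,\quad m_2=\tfrac12,\quad\kappa_1=\kappa_2=\tfrac{39}{80}.
\]
Three siblings of types $2,2,1$ have absolute overlaps $\frac14,\frac{\sqrt2}4,\frac{\sqrt2}4$, which are not ultrametric. So the rescaling in \eqref{eq:ultra} cannot be dispensed with.

This state also separates restricted stability from invariance under all smooth bounded $F(K)$, a distinction raised in \cite[Section 4]{AC}. Take $F(K)=\cos(jK)$. The finite dimensional laws of $(K_\alpha)$ have densities, so as $j\to\infty$ the variables $\cos(jK_\alpha)$ converge in law to independent copies of $\cos\varphi$, with $\varphi$ a uniform angle. Such a deformation multiplies the weights of type $v$, in law, by $(Ee^{m_v\cos\varphi})^{1/m_v}$. This factor is strictly larger for type $1$. Hence for large $j$ the deformation strictly increases the probability that $|q_{12}|=\frac12$.
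\end{rem}

\section{Comments}

Corollary~\ref{cor:main}(a) and Theorem~\ref{thm:sharp} answer the geometric part of the question of \cite{AC}, for the stability condition derived there. That condition forces a tree, and forces ultrametricity up to a scalar factor for each replica, but it does not force these factors to be equal. We have not classified the laws of the weights. For the SK model with its usual reference measure the result of \cite{AL} is stronger than Corollary~\ref{cor:main}(b), whose point is that $\nu_N$ is arbitrary.

It matters that the covariance is a square. For a field of covariance $q$, the product of two independent Poisson--Dirichlet measures is stable \cite{ACh}. Its atoms are the vectors $(e_i+f_j)/\sqrt2$, with the $e_i,f_j$ orthonormal. The four atoms with $i,j\in\{1,2\}$ give the products $0,\frac14,\frac14$, in violation of \eqref{eq:four}. For the covariance $q^p$ with $p\ge2$ even, Theorem~\ref{thm:main} applied to the vectors $\sigma^{\otimes p/2}$ gives the same conclusion for the matrix $(|q_{ij}|)$. Our proof does not cover odd $p\ge3$. Being a compactness argument, it also gives no estimate of $\epsilon_n(\lambda)$.

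Several ideas used here have earlier sources. Lemma~\ref{lem:drift} rests on the standard description of a conditioned Brownian motion by its drift; see \cite{F}. The past velocities of the leading particles were used in the study of stable states in \cite{A}. The law of the disorder conditioned on replicas is used, through its log-concavity, in \cite{EA}. Duplicating replicas until a positivity constraint fails is the strategy of Panchenko's proof \cite{P}; here the constraint is (A1) rather than positivity of the Gram matrix. The use of weak limits and alternating projections in Proposition~\ref{prop:anc} was suggested by the theory of Hilbert spaces interpreted in homogeneous structures \cite{CH}.

\appendix
\section{Appendix}

We complete the proof of Proposition~\ref{prop:limit}. For fixed $s$, a configuration sampled from a conditional law given $\F_s$ cannot be too unlikely under $G$. Properties of conditionally independent copies can therefore be transferred to actual replicas. Below, $C$ denotes constants which depend on $s$ and on the number of replicas involved, but not on $N$.

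The ratio $G(\sigma)/G_s(\sigma)$ equals $e^{w\cdot X(\sigma)}/\sum_\tau G_s(\tau)e^{w\cdot X(\tau)}$, where $w$ is a Brownian increment over time $s$. By the Cauchy--Schwarz and Jensen inequalities,
\[
E\big((G(\sigma)/G_s(\sigma))^k\mid\F_s\big)\le e^{2k^2s}\qquad(k\in\mathbb Z)
\]
for every $\sigma$ in the support of $\nu$. By H\"older's and Jensen's inequalities, the law of $r$ replicas given $\F_s$ then lies between $C^{-1}G_s^{\otimes r}$ and $CG_s^{\otimes r}$. So if $Q$ is the law of $r$ further replicas given $(\F_s,\sigma_S)$, then
\begin{equation}\label{eq:dom}
Q\le CG_s^{\otimes r}.
\end{equation}
Also, $D=\sum_\sigma G_s(\sigma)^2/G(\sigma)$ satisfies $ED\le C$.

Suppose that a probability measure $Q\le CG_s$ and an operator valued function $f$, with $\|f\|\le2$, depend only on $W$ and $\sigma_1,\dots,\sigma_m$. Computing the conditional variance gives
\begin{equation}\label{eq:sample}
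E\Big\|\int f\,dQ-\frac1L\sum_{l=m+1}^{m+L}\frac{Q(\sigma_l)}{G(\sigma_l)}f(\sigma_l)\Big\|^2\le\frac CL .
\end{equation}
The coefficients $Q(\sigma_l)/G(\sigma_l)$ are nonnegative with mean one, hence tight. They can thus be included when we pass to a limit in law, and approximations of this form persist in the limit.

\subsection{Existence of the limit}

Embed the span of the support of $\nu$ in $\ell^2$ by applying the Gram--Schmidt procedure to $\sigma_1,\sigma_2,\dots$. Then $\sigma_l$ lies in the span of the first $l$ basis vectors. Use \eqref{eq:flat}, and then \eqref{eq:sample} with $f=X$. They show that the bounded operator $M_S$ is approximated in mean, uniformly for large $N$, by linear combinations of finitely many $X_l$.

The family $(\sigma_l,U_S)$ is therefore tight in the product of the norm topologies, and we pass to a subsequence converging in law. In the limit each $U_S$ lies in the closed linear span of the $X_l$. In particular it is an operator on $\Hs$.

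\subsection{Proof of (A5)}

Given $\F_s$, let $P$ be the Markov kernel from $\sigma_1$ to $\sigma_2$. It is self-adjoint with respect to the conditional law of $\sigma_1$. Its spectrum is in $[0,1]$, because $(f,Pf)=E(\langle f\rangle^2\mid\F_s)\ge0$.

Write $U_l^s=U^s(\sigma_l)$ and $U_l=U^T(\sigma_l)$, where $U^s$ and $U^T$ are $\F_s$-measurable functions of the configuration. By \eqref{eq:U}, $U^s=X-PX$, and so
\[
X=\sum_{j<k}P^jU^s+P^kX .
\]
The spectral theorem gives
\[
E\|P^kX(\sigma_1)-P^kX(\sigma_2)\|^2\le2\max_{0\le t\le1}t^{2k}(1-t)\le1/k .
\]
Replace $U^s$ by $U^T$ in the sum. For $j\ge1$ we have $P^j(\sigma_i,\cdot)\le CG_s$ by \eqref{eq:dom}, so \eqref{eq:sample} applies to $P^jU^T(\sigma_i)$ for $i=1,2$.

In the limit, the mean distance from $X_1-X_2$ to the span of $U_1,\dots,U_{L+2}$ is thus at most
\[
k^{-1/2}+2k\limsup_N\big(E\|U^s_1-U_1\|^2\big)^{1/2}+CkL^{-1/2}.
\]
Let $L$, then $s$, then $k$ tend to infinity. We find that $X_1-X_2$ lies almost surely in the closed span of the $U_l$. The same holds for every pair of indices, which proves (A5).

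\subsection{Proof of (A6)}

Fix $S\ne\emptyset$ and $m>\max S$. Let $I=\{1,\dots,m\}$ and $r=|I\setminus S|$. A \emph{block} is a family $\tau=(\tau_l)_{l\in I\setminus S}$ of configurations. Its \emph{type} is the list of the numbers
\[
q_{ij},\qquad U_A[\sigma_i],\qquad\|U_A\|\qquad(i,j\in I,\ A\subset I),
\]
computed with $\tau$ in place of $\sigma_{I\setminus S}$. Divide the replicas with indices beyond $m$ into consecutive blocks, which we call fresh. Their types make sense in the limit too.

\begin{lem}\label{lem:copy}
In the limit, almost surely, for every $\epsilon>0$ there is a fresh block $\tau$ whose type is within $\epsilon$ of that of $\sigma_{I\setminus S}$, and such that
\[
|\tau_l\cdot\sigma_j-\Pi_S\sigma_l\cdot\sigma_j|\le4\epsilon\qquad(l\in I\setminus S,\ j\in I).
\]
\end{lem}

\begin{proof}
Fix $\epsilon,\alpha>0$. The operators $F_\eta=\Lambda_S(\Lambda_S+\eta)^{-1}$ depend continuously on $\Lambda_S$, and increase to $\Pi_S$ as $\eta\downarrow0$. Choose $\eta$ so that, in the limit, with probability greater than $1-\alpha$,
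\begin{equation}\label{eq:eta}
|(\Pi_S-F_\eta)\sigma_l|<\epsilon\qquad(l\in I).
\end{equation}

We now work before the limit, with parameters $\theta\in(0,\eta)$ and $s$ to be chosen. Call a block regular if $|(F_\theta-F_\eta)\tau_l|<\epsilon$ for all $l$. This is an open condition. By \eqref{eq:eta}, the block $\tau^1=\sigma_{I\setminus S}$ is regular with probability at least $1-\alpha$ for large $N$.

Let $Q$ be the law of $\tau^1$ given $(\F_s,\sigma_S)$. Sample $\tau^2,\dots,\tau^J$ from $Q$, conditionally independently of each other and of everything else. The \emph{label} of a block consists of its type and the vectors $F_\eta\tau_l$. Labels are compared in the maximum of the distances between their entries.

The trace of $F_\eta$ is bounded in terms of $m$ and $\eta$. Hence a set of labels at mutual distances greater than $\epsilon$ has at most $J_0=J_0(m,\eta,\epsilon)$ elements. So at most $J_0$ of the regular blocks lack a partner, meaning another regular block whose label is within $\epsilon$. Take $J\ge J_0/\alpha$. By exchangeability, $\tau^1$ has a partner with probability at least $1-2\alpha$.

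For $i\ge2$, $l\in I\setminus S$ and $j\in I$, conditional independence and $M_S\le\Lambda_S$ give
\[
E\big((1-F_\theta)\tau^i_l\cdot\sigma_j\big)^2=|S|^{-1}E\,M_S^s[(1-F_\theta)\sigma_j]\le\theta+E\|M_S^s-M_S\| .
\]
Since $J$ does not depend on $\theta$ or $s$, \eqref{eq:flat} allows us to choose $\theta$ and $s$ so that, for large $N$, all these inner products are at most $\epsilon$ in absolute value with probability at least $1-\alpha$.

Let $\Gamma$ be the set of blocks whose type is within $\epsilon$ of that of $\tau^1$, and which satisfy $|\tau_l\cdot\sigma_j-F_\eta\sigma_l\cdot\sigma_j|\le3\epsilon$ for all $l\in I\setminus S$ and $j\in I$. The decomposition
\[
\tau_l-F_\eta\sigma_l=F_\eta(\tau_l-\sigma_l)+(F_\theta-F_\eta)\tau_l+(1-F_\theta)\tau_l
\]
shows that one of $\tau^2,\dots,\tau^J$ lies in $\Gamma$ with probability at least $1-3\alpha$. The set $\Gamma$ depends only on $(W,\sigma_I)$. It follows that $Q(\Gamma)\ge\alpha/J$ with probability at least $1-4\alpha$.

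By \eqref{eq:dom} and the Cauchy--Schwarz inequality,
\[
Q(\Gamma)^2\le CD^r\,G^{\otimes r}(\Gamma).
\]
So with probability at least $1-5\alpha$, $G^{\otimes r}(\Gamma)$ exceeds a positive constant independent of $N$. Hence for some $L$ independent of $N$, one of the first $L$ fresh blocks lies in $\Gamma$ with probability at least $1-6\alpha$.

This last event is closed, so the bound holds in the limit. Together with \eqref{eq:eta}, it gives the required block with probability at least $1-7\alpha$. As $\alpha$ was arbitrary, the lemma follows.
\end{proof}

For each $m$, let $\pi_m$ fix $S$ and send $I\setminus S$ to a block given by Lemma~\ref{lem:copy}. Let $R$ and $R'$ be the Gram matrices of $(\sigma_l)_{l\le m}$ and $(\sigma_{\pi_m(l)})_{l\le m}$. We take $\epsilon\le1/m$ so small that $\|R^{1/2}-R'^{1/2}\|\le1/m$.

By polar decomposition there are partial isometries $Z,Z':\R^m\to\Hs$ with
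\[
\sigma_l=ZR^{1/2}e_l,\qquad\sigma_{\pi_m(l)}=Z'R'^{1/2}e_l,\qquad Z^*ZR^{1/2}=R^{1/2}.
\]
The contraction $O_m=Z'Z^*$ satisfies $|O_m\sigma_l-\sigma_{\pi_m(l)}|\le1/m$ for $l\le m$.

Since the $\sigma_l$ span $\Hs$, Lemma~\ref{lem:copy} gives $O_m\to\Pi_S$ weakly. Convergence of the Gram matrices gives $|O_m\xi|\to|\xi|$ for all $\xi\in\Hs$, and so $O_m^*O_m\to1$ strongly.

Finally, approximate $U_A$ in norm by a finite sum $\sum a_lX_l$. Convergence of the types gives
\[
\Big\|U_{\pi_m(A)}-\sum a_lX_{\pi_m(l)}\Big\|\ \longrightarrow\ \Big\|U_A-\sum a_lX_l\Big\| ,
\]
while $\|O_mX_lO_m^*-X_{\pi_m(l)}\|\to0$ for each $l$. Hence $\|O_mU_AO_m^*-U_{\pi_m(A)}\|\to0$. This proves (A6). \qed

\end{document}
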